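# A SHORT PROOF AND A CORRECTION OF KEMPERMAN'S THEOREM ON MEDIAN POLISH

Claude

*Autonomous unpublished manuscript*

Consider $m\times n$ tables with one observation per cell, where $m,n\ge2$. Kemperman (1984) listed the sizes for which every table of residuals having mid-median zero in each row and column has the least possible $L_1$-norm. One entry of his list, $4\times5$, is wrong. We give a counterexample and a short proof of the corrected theorem: up to transposition, the sizes are $2\times n$, $3\times4$, $4\times4$ and $4\times6$, and no size qualifies if arbitrary medians are allowed. Optimality follows from a summation by parts and one count. A separate short argument gives Kemperman's optimality criteria for an unweighted two-way layout with any number of observations per cell.

*AMS subject classifications.* Primary, 62J05; secondary, 41A50.
*Key words and phrases:* Median polish, mid-median, least absolute value, two-way layout, sign pattern.

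**1. Introduction.** A real $m\times n$ matrix $\mathbf Z=(z_{ij})$ is called *optimal* if its norm $\|\mathbf Z\|=\sum_{i,j}|z_{ij}|$ cannot be lowered by adding constants to its rows and columns. The median polish of Tukey (1977) subtracts medians from the rows and from the columns in turn. A pair $(m,n)$ is *safe* if every $m\times n$ matrix at which this process can come to rest is optimal.

According to Theorem 6 of Kemperman (1984), no pair is safe when arbitrary medians may be used. For mid-medians, that theorem gives the safe pairs as $(2,n)$, $(3,4)$, $(4,4)$, $(4,5)$, $(4,6)$ and their reflections. The assertion about $(4,5)$ is false. Let

$$
\mathbf Z=\begin{pmatrix}1&1&0&0&0\\1&0&1&0&0\\-1&0&0&-1&0\\-1&0&0&0&-1\end{pmatrix},\qquad
\mathbf Z'=\begin{pmatrix}0&0&-1&0&0\\0&-1&0&0&0\\-1&0&0&0&1\\-1&0&0&1&0\end{pmatrix}.\tag{1.1}
$$

Every row and column of $\mathbf Z$ has mid-median 0. Yet subtracting 1 from the first two rows and adding 1 to the last two columns gives $\mathbf Z'$, and the norm drops from 8 to 6.

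The theorem therefore cannot be proved as printed. Theorem 1 below moves $(4,5)$ and $(5,4)$ to the unsafe pairs and keeps every other assertion, including the stronger one about weak endproducts. Its proof occupies Sections 3 and 4 and uses no outside result. Section 5, which is independent of that proof, treats the optimality criteria in Kemperman's Theorems 5, 7 and 8.

Kemperman's proof of safety rests on those criteria, which he obtains from linear programming duality and a theorem on measures with given marginals. He then examines sign patterns for each way of cutting the table into blocks. One block shape for $(4,6)$ is written out, while the other shapes and the pair $(4,5)$ are omitted. The pair $(3,4)$ is deduced from $(4,5)$, so it too needs a new proof. We know of no other proof and of no earlier correction.

Our starting point is the inequality $|y|\ge wy$ for $|w|\le1$, the easy half of the duality used by Wagner (1959) and Kemperman. The simplification comes from letting the multipliers $w$ depend on the competing adjustment. They can then be written down column by column, and one argument handles all safe pairs. Filling columns from one end and comparing partial sums is a device familiar from the theorem of Gale (1957) and Ryser (1957). The examples in Section 3 are adapted from Kemperman's.

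**2. Stating the Result.** A *line* is a row or a column. Following Kemperman, call $\mathbf Z$ an *EMP* (endproduct of median polish) if 0 is a median of every line. This means that

$$\text{a line of length }\ell\text{ has at most }\ell/2\text{ positive and at most }\ell/2\text{ negative entries.}\tag{2.1}$$

The *mid-median* of a line is the midpoint of its interval of medians. Call $\mathbf Z$ an *EMMP* if every line has mid-median 0. A *weak EMMP* is an EMP in which a line has exactly $\ell/2$ positive entries if and only if it has exactly $\ell/2$ negative entries. Equivalently, it is an EMP in which

$$\text{a line containing a zero has fewer than }\ell/2\text{ entries of each sign.}\tag{2.2}$$

Every EMMP is a weak EMMP. Indeed, if a line contains a zero and $\ell/2$ entries of one sign, its medians form a nondegenerate interval having 0 as an endpoint.

THEOREM 1. *Let $m,n\ge2$.*

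(i) *There is a non-optimal $m\times n$ EMP.*

(ii) *If one of $m,n$ equals 2, or one equals 4 and the other is 3, 4 or 6, then every $m\times n$ weak EMMP is optimal.*

(iii) *For every other pair $(m,n)$ there is a non-optimal $m\times n$ EMMP.*

Let $d=\lfloor(n-1)/2\rfloor$ be the largest integer below $n/2$. The numbers 3, 4, 6 enter only through the fact that, for $n\ge3$,

$$4d\le n+2\quad\text{if and only if}\quad n\in\{3,4,6\}.\tag{2.3}$$

To see this, note that $4d=4,4,8,8$ for $n=3,4,5,6$, while $4d\ge2n-4\ge n+3$ for $n\ge7$.

**3. Unsafe Pairs.** A line has 0 as a median if at most half of its entries are non-zero. If fewer than half are non-zero, then 0 is its only median.

*Proof of* (i) *and* (iii). Put $p=\min(2,\lfloor m/2\rfloor)$ and $q=\min(2,\lfloor n/2\rfloor)$, and let

$$\mathbf Z=\begin{pmatrix}\mathbf J&\mathbf 0\\ \mathbf 0&-\mathbf C\end{pmatrix}.\tag{3.1}$$

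Here $\mathbf J$ is the $p\times q$ matrix of ones, and $\mathbf C$ is an $(m-p)\times(n-q)$ checkerboard of zeros and ones with at least as many ones as zeros. Subtract 1 from the first $p$ rows and add 1 to the last $n-q$ columns. This erases $\mathbf J$ and replaces $-\mathbf C$ by the complementary checkerboard. The norm drops by at least $pq$, so $\mathbf Z$ is not optimal.

A row of $\mathbf Z$ has at most $\max(q,\lceil(n-q)/2\rceil)$ non-zero entries. This number is $1,1,2$ for $n=2,3,4$, and it is $d$ for $n\ge5$. Thus it never exceeds $n/2$, and it is smaller unless $n\in\{2,4\}$. The same reasoning applies to columns. Hence $\mathbf Z$ is always an EMP, which proves (i), and it is an EMMP when $m,n\notin\{2,4\}$.

After transposing, only the case $m=4$ with $n=5$ or $n\ge7$ remains. Here $n-1\le4(d-1)$, by (2.3). Let $e_1,\dots,e_4$ be the unit column vectors. Take $(1,1,-1,-1)^T$ as the first column, and choose the other $n-1$ columns from $e_1,e_2,-e_3,-e_4$, using each at most $d-1$ times. Every row has at most $d$ non-zero entries and every column has mid-median 0, so the matrix is an EMMP.

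Now subtract 1 from the first two rows and add 1 to the columns that were $-e_3$ or $-e_4$. The columns $e_1,e_2,-e_3,-e_4$ become $-e_2,-e_1,e_4,e_3$ and keep their norms. The norm of the first column drops from 4 to 2. This proves (iii). □

*Remark.* The matrix (3.1) is Kemperman's, with one choice of block sizes serving for all pairs. The second family extends his first $4\times7$ example. Deleting the two duplicate columns of that example gives the counterexample (1.1), up to the order of the columns.

**4. Safe Pairs.** By transposing, we may assume that $m=2$, or that $m=4$ and $4d\le n+2$.

*Proof of* (ii). Let $\mathbf Z$ be a weak EMMP and let $\mathbf Z'=(z_{ij}+\alpha_i+\beta_j)$. We must show that $\|\mathbf Z'\|\ge\|\mathbf Z\|$. Order the rows so that $\alpha_1\ge\dots\ge\alpha_m$.

Attach a sign $w_{ij}=\pm1$ to every entry, as follows. A non-zero entry receives its own sign. In each column, working downwards, give $+1$ to the zeros until the column holds $m/2$ plus signs in all, and give $-1$ to the remaining zeros. This is possible by (2.1), and every column of $(w_{ij})$ then has sum 0. By (2.2),

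$$\text{in a column containing zeros, the highest zero receives }+1\text{ and the lowest receives }-1.\tag{4.1}$$

Put $r_i=\sum_jw_{ij}$ and $s_h=r_1+\dots+r_h$, so that $s_m=0$. Then

$$\|\mathbf Z'\|\ \ge\ \sum_{i,j}w_{ij}(z_{ij}+\alpha_i+\beta_j)\ =\ \|\mathbf Z\|+\sum_i\alpha_ir_i\ =\ \|\mathbf Z\|+\sum_{h=1}^{m-1}(\alpha_h-\alpha_{h+1})s_h.\tag{4.2}$$

It suffices to prove that every $s_h\ge0$.

By (2.1), we have $r_i\ge0$ if all zeros of row $i$ receive $+1$, and $r_i\le0$ if they all receive $-1$. Thus (4.1) gives $s_1=r_1\ge0$ and $s_{m-1}=-r_m\ge0$. This settles $m=2$. For $m=4$ it leaves only $s_2=r_1+r_2=-r_3-r_4$.

If row 1 or row 2 has no zero, then every zero in these two rows is the highest in its column, so $r_1,r_2\ge0$. Likewise, if row 3 or row 4 has no zero, then $r_3,r_4\le0$. We may therefore assume that every row contains a zero.

Call an entry of $\mathbf Z$ *adverse* if it is negative and in row 1 or 2, or positive and in row 3 or 4. By (2.2), there are at most $4d$ adverse entries. Let $u$ and $v$ be the numbers of columns in which $w_{1j}+w_{2j}$ equals $-2$ and $0$, respectively. In the other columns this sum equals 2, so

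$$s_2=2(n-2u-v).$$

A column counted by $u$ has signs $(-,-,+,+)$. By (4.1) it contains no zero, so all four of its entries are adverse. A column counted by $v$ has at least one adverse entry, since a column with none receives the signs $(+,+,-,-)$. Therefore

$$4u+v\le4d\le n+2.$$

If $u\ge1$, this gives $2u+v\le n$. If $u=0$, the same bound is trivial. Hence $s_2\ge0$, and Theorem 1 is proved. □

**5. Several Observations per Cell.** Now let cell $(i,j)$ hold any finite number of entries $z_{ijk}$, possibly none, and put $\|\mathbf Z\|=\sum|z_{ijk}|$. Optimality is defined as before.

For a set $A$ of rows and a set $B$ of columns, let $\mathbf G$ consist of the entries with $i\in A$, $j\notin B$, and $\mathbf H$ of those with $i\notin A$, $j\in B$. Write $N_{\mathbf G}$ and $N_{\mathbf H}$ for their sizes, $N^+_{\mathbf G}$ for the number of positive entries in $\mathbf G$, and $N^-_{\mathbf H}$ for the number of negative entries in $\mathbf H$. Put

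$$\Delta(A,B)=N_{\mathbf G}+N_{\mathbf H}-2N^+_{\mathbf G}-2N^-_{\mathbf H}.$$

A *completion* is an array of numbers $w_{ijk}\in[-1,1]$ such that $w_{ijk}=\operatorname{sgn}z_{ijk}$ whenever $z_{ijk}\ne0$.

THEOREM 2 (Kemperman). *The following are equivalent.*

(a) $\mathbf Z$ *is optimal.*

(b) $\Delta(A,B)\ge0$ *for all $A$ and $B$.*

(c) *Some completion has all its row and column sums equal to* 0.

*Proof.* If (c) holds, then $\sum|z_{ijk}+\alpha_i+\beta_j|\ge\sum w_{ijk}(z_{ijk}+\alpha_i+\beta_j)=\|\mathbf Z\|$, which is (a). Subtracting a small $\lambda>0$ from the rows in $A$ and adding it to the columns in $B$ changes the norm by $\lambda\Delta(A,B)$. Thus (a) implies (b).

Assume (b). The pair $A=\emptyset$, $B=\{j\}$ and its complementary pair show that at most half of the entries of column $j$ are negative and at most half are positive. Hence there are completions with all column sums 0. They form a compact set, so we may choose one whose row sums $r_i$ minimize $\sum r_i^2$.

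Let $A=\{i:r_i>0\}$. Let $B$ be the set of columns having, in some row of $A$, a zero entry with $w>-1$. Then every zero in $\mathbf G$ has $w=-1$. Also, every zero in $\mathbf H$ has $w=+1$. Otherwise we could move a small amount of $w$ within one column from a row with $r_i>0$ to a row with $r_{i'}\le0$, and this would lower $\sum r_i^2$. Since the columns in $B$ have sum 0,

$$\sum_{i\in A}r_i=\sum_{\mathbf G}w-\sum_{\mathbf H}w=(2N^+_{\mathbf G}-N_{\mathbf G})-(N_{\mathbf H}-2N^-_{\mathbf H})=-\Delta(A,B)\le0.$$

So $A$ is empty. As $\sum r_i=0$, every $r_i$ vanishes, which is (c). □

*Remark.* Condition (b) is the criterion in Kemperman's Theorems 5 and 8. Condition (c) becomes the marginal problem of his Theorem 7 on putting $W_{ij}=\sum(1-w_{ijk})$, summed over the zeros in cell $(i,j)$. The first two implications above are proved as in his paper. The last replaces his appeal to the marginal theorem, for which see Kellerer (1961). The idea of using the level sets of a point of least Euclidean norm is known from Fujishige (1980).
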